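\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{E}_{\mathrm{Po}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\err}{\overline{\mathrm{err}}_N}
\newcommand{\one}{\mathbf{1}}

\title{Peeling levels determine the error of Count-Min sketch\\ with conservative updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative update is a standard way of reducing the overestimates made by a Count-Min sketch. Suppose that $\lambda n$ equally frequent keys, occurring $N$ times each on average, are hashed to $n$ counters by $k$ functions. Fusy and Kucherov proved that the relative error of a random key is $o(1)$ as $n,N\to\infty$, for fixed $\lambda$ below the peelability threshold $\lambda_k$. We determine the order of this error. On any hash hypergraph of bounded degree, a key of peeling level $\ell$ has expected overestimate $\Theta(\sqrt{N\min(\ell,N)})$, and the lower bound needs no assumption on degrees. For random hashing with $k\geq3$ and $\varepsilon=\lambda_k-\lambda\gg n^{-1/2}$, the mean relative error is $\Theta(\min(1,\varepsilon^{-1/4}N^{-1/2}))$. The relative error of a random key vanishes if and only if $\varepsilon\min(\sqrt n,N^2)\to+\infty$. Finally, we show that the phase transition is discontinuous for $k\geq3$, and continuous with exponent $2$ for $k=2$.
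\end{abstract}

\section{Introduction}

A \emph{Count-Min sketch} \cite{CM} estimates the multiplicities of keys in a stream without storing the keys. Each key is hashed to $k$ counters, which it may share with other keys, and the least of them serves as its estimate. The \emph{Spectral Bloom filter} \cite{SBF} is the variant in which all hash functions address one common array, and it is the one considered here. Under \emph{conservative update} \cite{EV,SBF}, an occurrence of a key raises only the least of its counters. This never worsens an estimate. However, it makes the counters interact and depend on the order of the stream, so that the error is hard to analyse.

Bianchi et al.\ \cite{BDLS} used a fluid approximation to study the case where every update chooses $k$ fresh random counters. For the same model, Ben Mazziane and Marfoq \cite{BM} obtained upper and lower bounds computable from finite Markov chains. Error estimates for streams drawn from a given distribution were proposed by Einziger and Friedman \cite{EF} and by Ben Mazziane, Alouf and Neglia \cite{BAN}.

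The closest work to this one is by Fusy and Kucherov \cite{FK}. They consider $n$ counters and $\lambda n$ equally frequent keys, with $N$ occurrences per key. Their main theorem says that for fixed $\lambda$ below the \emph{peelability threshold} $\lambda_k$ of random $k$-uniform hypergraphs, the relative error of a random key tends to $0$ in probability as $n,N\to\infty$. On a fixed peelable hypergraph their proof gives the rate $O(N^{-1/2})$, but it loses a constant factor at every round of peeling. Above the threshold, they bound the average error from below for $k=2$, note that the argument extends to larger loads for $k\geq3$ (above about $0.94$ for $k=3$, while $\lambda_3\approx0.818$), and conjecture such a bound for all $\lambda>\lambda_k$. In \cite{FK2} they extend the $o(1)$ statement to a variable number of hash functions.

In this paper, we replace $o(1)$ by matching upper and lower bounds, which hold for every key and every $N$. The governing parameter is the \emph{peeling level} $\ell$ of the key: the relative error has order $\sqrt{\ell/N}$ until this quantity reaches $1$. For $k\geq3$, this turns the sufficient condition of \cite{FK} into a necessary and sufficient one, in which both $\lambda$ and $N$ may vary with $n$. It also shows that the constant in front of $N^{-1/2}$ diverges like $(\lambda_k-\lambda)^{-1/4}$. Keys that are never peeled are the case $\ell=\infty$, which gives the order of the phase transition.

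The upper bound comes from a comparison with last passage percolation, where the order $\sqrt{N\ell}$ is familiar from queues in series \cite{GW}. The lower bound is the main contribution. Its difficulty is that an estimate is a minimum over $k$ counters. A key therefore benefits from favourable fluctuations along any of exponentially many chains of keys, and the best chain changes over time.

Section~\ref{sec:cm} recalls the sketch, and Section~\ref{sec:hyper} describes it as a process on a hypergraph. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Count-Min and conservative update}\label{sec:cm}

The sketch consists of counters $A[1],\dots,A[n]$, all starting at $0$, and of hash functions $h_1,\dots,h_k$ with values in $[1..n]$. A query for a key $p$ is answered by $\hat a(p)=\min_iA[h_i(p)]$. When $p$ occurs in the stream, regular Count-Min adds $1$ to all of its counters. Conservative update adds $1$ to those of them that equal $\hat a(p)$. Under both rules $\hat a(p)$ goes up by exactly $1$, so it is never below the true count of $p$.

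\section{Hash hypergraphs, peeling levels and CU process}\label{sec:hyper}

We use the framework of \cite{FK}. The \emph{hash hypergraph} $H=(V,E)$ has a vertex for each counter and an edge $\{h_1(p),\dots,h_k(p)\}$ for each of the $m$ distinct keys $p$. Random hashing is modelled by $H^k_{n,m}$, which is uniform among $k$-uniform hypergraphs with $n$ vertices and $m$ edges.

A \emph{leaf} is a vertex of degree $1$. Let $H_0=H$. Round $i\geq0$ of \emph{peeling} deletes all edges of $H_i$ that contain a leaf of $H_i$, and produces $H_{i+1}$. An edge $e$ deleted in round $i$ has \emph{level} $\ell(e)=i$. The edges that are never deleted have level $\infty$ and form the \emph{core}. The threshold value of $m/n$ for a core of linear size in $H^k_{n,m}$ is $\lambda_2=1/2$ for graphs, and for $k\geq3$ it is \cite{Molloy}
\begin{equation}\label{eq:threshold}
\lambda_k=\min_{0<y<1}\psi(y),\qquad \psi(y)=\frac{-\log(1-y)}{ky^{k-1}}.
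\end{equation}

If $\ell(e)\geq1$, every vertex of $e$ lies in another edge of level at least $\ell(e)-1$ (with $\infty-1=\infty$). We fix one such edge $f$ for each vertex of $e$, call it a \emph{successor} of $e$, and write $e\to f$. An edge has at most $k$ successors.

A \emph{path} of length $j$ from $e$ is a sequence $e=e_0,\dots,e_j$ of distinct edges in which consecutive edges intersect. It is \emph{directed} if $e_0\to\dots\to e_j$. Let $P_j(e)$ be the number of paths of length $j$ from $e$, and set
\[
\kappa(e)=\max_{j\geq1}P_j(e)^{1/j},\qquad \Pi(e)=\sum_{0\leq j\leq\ell(e)}P_j(e).
\]
If all degrees are at most $d$, then $\kappa(e)\leq k(d-1)$.

In the \emph{CU process}, edges \emph{arrive} at distinct positive times, and each arrival triggers a conservative update. Let $c_v(t)$ be the counter of $v$ at time $t$, let $c_e(t)=\min_{v\in e}c_v(t)$, and let $o_e(t)$ count the arrivals of $e$ in $(0,t]$. One arrival raises each $c_e$ by at most $1$. We say that $e$ is \emph{pushed} when $c_e$ increases at an arrival of another edge. The overestimate $\Delta_e(t)=c_e(t)-o_e(t)$ counts the pushes of $e$, so it is non-decreasing in $t$.

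\begin{lemma}\label{lem:basic}
(a) If $\ell(e)\geq1$, then at every time $t$ some successor $f$ of $e$ has $c_f(t)\leq c_e(t)$.

(b) If $e$ is pushed at time $s$, then every $v\in e$ lies in an edge $f\neq e$ with $c_f(s)\geq c_e(s)$.
\end{lemma}
\begin{proof}
For (a), take the successor chosen at a vertex of $e$ with least counter. For (b), let $s'\leq s$ be the last time at which $c_v$ increased, and let $f\ni v$ be the edge that arrived then. We have $c_f(s)\geq c_f(s')=c_v(s')=c_v(s)\geq c_e(s)$. If $f$ were $e$, we would have $s'<s$ and $c_e(s')\geq c_e(s)$, although $c_e$ increases at time $s$.
\end{proof}

\section{Order of the relative error}\label{sec:main}

\subsection{Main results}

We treat both input models of \cite{FK}. In the \emph{$N$-uniform model}, the stream consists of $Nm$ independent uniform edges. In the \emph{$N$-balanced model}, it consists of $N$ copies of each edge in uniformly random order. \emph{All results hold in both models.} We write $o_e$ and $\Delta_e$ for the values at the end of the stream, and $R_e=\Delta_e/\max(o_e,1)$ for the relative error. The \emph{mean relative error} of $H$ is
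\[
\err(H)=\frac1{Nm}\sum_{e\in E}\EE\Delta_e .
\]
The expectation is over the stream only. This is the expected value of the frequency-weighted average error of \cite{FK}.

\begin{theorem}[arbitrary hypergraphs]\label{th:main}
For every $k\geq2$ there are constants $a,C>0$ with the following property. Let $e$ be an edge of a $k$-uniform hypergraph, let $N\geq1$, and let $r=\min(\ell(e),N)$. Then
\begin{equation}\label{eq:main}
a\sqrt{Nr}\ \leq\ \EE\Delta_e\ \leq\ C\kappa(e)\sqrt{Nr}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lowertail}
\PP\big(\Delta_e\geq a\sqrt{Nr}\big)\geq\max\big(a,\,1-2\ee^{-ar}\big),
\end{equation}
and if $\ell(e)<\infty$, then for every $u\geq1+\ell(e)+\log\Pi(e)$,
\begin{equation}\label{eq:uppertail}
\PP\big(\Delta_e\geq C(\sqrt{Nu}+u)\big)\leq\ee^{-u}.
\end{equation}
\end{theorem}

For random hypergraphs, fix $\Lambda>1$ and assume throughout that $\lambda=m/n\in[1/\Lambda,\Lambda]$. The constants implicit in the next two theorems depend only on $k$ and $\Lambda$. ``W.h.p.'' means with probability tending to $1$ as $n\to\infty$.

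\begin{theorem}[random hypergraphs, $k\geq3$]\label{th:k3}
Let $k\geq3$, $m=m(n)$, $H=H^k_{n,m}$ and $\varepsilon=\lambda_k-m/n$.
\begin{enumerate}
\item[(i)] If $\varepsilon\sqrt n\to+\infty$, then w.h.p., simultaneously for all $N\geq1$,
\[
\err(H)=\Theta\big(\min(1,\ \varepsilon^{-1/4}N^{-1/2})\big).
\]
If also $N=N(n)\geq\varepsilon^{-1/2}+\log n$, then w.h.p.\ $\max_e\Delta_e=O\big(\sqrt{N(\varepsilon^{-1/2}+\log n)}\big)$.
\item[(ii)] If $\varepsilon\sqrt n\to-\infty$, then w.h.p.\ $\err(H)=\Theta(1)$, simultaneously for all $N\geq1$.
\item[(iii)] For any sequence $N=N(n)\geq1$, the relative error $R_e$ of a uniformly chosen edge tends to $0$ in probability if and only if
\[
\varepsilon\cdot\min(\sqrt n,\,N^2)\to+\infty .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[random graphs, $k=2$]\label{th:k2}
Let $m/n\to\lambda$, $H=H^2_{n,m}$ and $\eta=\max(0,\lambda-1/2)$. Then w.h.p., simultaneously for all $N\geq1$,
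\[
\err(H)=\Theta\big(N^{-1/2}+\eta^2\big)+o(1).
\]
The term $o(1)$ is uniform in $N$, and is needed only in the upper bound for $\lambda\leq1/2$.
\end{theorem}

\subsection{Consequences}

The main theorem of \cite{FK} is the case of fixed $\lambda<\lambda_k$ and $N\to\infty$. For $k\geq3$, Theorem~\ref{th:k3} gives the rate $\Theta(N^{-1/2})$ in that case, and shows that \emph{all} keys have vanishing relative error once $N\gg\log n$. It also gives the price of approaching the threshold. At distance $\varepsilon$, the sketch is accurate exactly when $n\gg\varepsilon^{-2}$ and $N\gg\varepsilon^{-1/2}$. For $k=2$, the error vanishes at the threshold as well.

The lower bound in Theorem~\ref{th:k3}(ii) does not deteriorate as $\lambda\downarrow\lambda_k$. Thus for $k\geq3$ and $n,N\to\infty$, the error jumps from $0$ to at least a positive constant. For $k=2$ it grows continuously, like $\eta^2$, whereas the lower bound of \cite{FK}, based on the excess of the giant component, has order $\eta^3$. This agrees with the simulations in \cite{FK}, where the sharper transition for $k\geq3$ was tentatively attributed to the jump in the size of the core.

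Finally, on any fixed $k$-uniform hypergraph, Theorem~\ref{th:main} shows that $R_e\to0$ in probability as $N\to\infty$ if and only if $e$ is outside the core. The constant $a$ has to depend on $k$, since \cite{FK} exhibits a core on which $R_e\to1/k$.

\section{Proofs of main results}\label{sec:proofs}

Section~\ref{sec:poisson} relates both input models to Poisson arrivals. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorem~\ref{th:main}, and the remaining sections apply it to random hypergraphs. The letters $a$ and $C$ denote positive constants that may change from line to line. They depend only on $k$, and from Section~\ref{sec:random} on also on $\Lambda$.

\subsection{Comparison with Poisson arrivals}\label{sec:poisson}

We place the stream in the time interval $(0,N]$. In the $N$-balanced model, each edge receives $N$ independent uniform arrival times. In the $N$-uniform model, the arrivals are $Nm$ independent uniform points of $E\times(0,N]$. In both cases the order of arrivals has the required law. Set
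\[
w_e(t)=o_e(t)-t,\qquad x_e(t)=c_e(t)-t=w_e(t)+\Delta_e(t).
\]
Since $\Delta_e(t)$ is non-decreasing,
\begin{equation}\label{eq:mono}
x_e(t)-x_e(s)\geq w_e(t)-w_e(s)\qquad\text{for }s\leq t.
\end{equation}
In the \emph{Poisson model}, with expectation $\EP$, the $o_e$ are independent Poisson processes of rate $1$. The \emph{oscillation} of a function on an interval is its supremum minus its infimum.

\begin{lemma}\label{lem:poisson}
There is an absolute constant $\beta\geq1$ such that the following holds. Let $I$ be $(0,N/2]$ or $(N/2,N]$, let $F\subseteq E$, and let $W\geq0$ be a function of the arrivals of edges of $F$ during $I$. Then $\EE W\leq\beta^{|F|}\,\EP W$ in both input models.
\end{lemma}
\begin{proof}
A set of $L$ independent uniform points in a space of measure $L$ is a unit Poisson process conditioned to have $L$ points. Restrict it to a subset of measure $L/2$. At a configuration of $j$ points, its density with respect to the Poisson law is $\PP(\mathrm{Po}(L/2)=L-j)/\PP(\mathrm{Po}(L)=L)$. By Stirling's formula this is at most an absolute constant $\beta$. In the $N$-uniform model, apply this once with $L=Nm$. In the $N$-balanced model, apply it with $L=N$ to each edge of $F$, using independence of the edges.
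\end{proof}

\subsection{Proof of Theorem~\ref{th:main}: upper bounds}\label{sec:upper}

The next lemma is a pathwise form of the inductive step in \cite{FK}. Its right-hand side is the last passage functional of queues in series \cite{GW}.

\begin{lemma}\label{lem:lpp}
If $\ell(e)<\infty$, then for every $t$ there are a path $e=e_0,\dots,e_j$ with $j\leq\ell(e)$ and times $t=t_0\geq\dots\geq t_{j+1}=0$ such that
\[
c_e(t)\leq\sum_{i=0}^j\big(o_{e_i}(t_i)-o_{e_i}(t_{i+1})\big).
\]
\end{lemma}
\begin{proof}
Use induction on $\ell(e)$. If $e$ is not pushed during $(0,t]$, take $j=0$. Otherwise, let $s\leq t$ be the time of its last push. Let $v\in e$ be a leaf of $H_{\ell(e)}$. All other edges containing $v$ have level less than $\ell(e)$, and by Lemma~\ref{lem:basic}(b) one of them, $f$, has $c_f(s)\geq c_e(s)$. Hence $c_e(t)\leq o_e(t)-o_e(s)+c_f(s)$, and we apply the induction hypothesis to $c_f(s)$. The levels along the resulting sequence decrease strictly, so its edges are distinct.
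\end{proof}

For a path $\pi=(e_0,\dots,e_j)$ and a half $I$ of $(0,N]$, let $G(\pi,I)$ be the supremum of $\sum_i|w_{e_i}(t_i)-w_{e_i}(t_{i+1})|$ over $\sup I=t_0\geq\dots\geq t_{j+1}=\inf I$. Lemma~\ref{lem:lpp} and the identity $\Delta_e=x_e(N)-w_e(N)$ give
\[
\Delta_e\leq4\max_{\pi,I}G(\pi,I),
\]
where $\pi$ ranges over the $\Pi(e)$ paths from $e$ of length at most $\ell(e)$.

Let $u$ be as in \eqref{eq:uppertail} and let $\theta=\min(1,\sqrt{u/N})$. Cut $I$ into $b=\lceil\theta^2N/2\rceil\leq u$ equal cells, each of length at most $\theta^{-2}$. Let $\xi_{i,J}$ be the oscillation of $w_{e_i}$ on the closure of the cell $J$. In the Poisson model these variables are independent. Doob's $L^2$ inequality, applied to the exponentials of $\pm\theta$ times the increments of $w_{e_i}$, gives
\[
\EP\,\ee^{\theta\xi_{i,J}}\leq8\exp\big(\theta^{-2}(\ee^{2\theta}-1-2\theta)\big)\leq8\ee^5.
\]
For any choice of the times $t_i$, the sum defining $G$ is at most the sum of the $\xi_{i,J}$ along a monotone lattice path through $j+b$ pairs $(i,J)$. There are at most $2^{j+b}$ such lattice paths. By Lemma~\ref{lem:poisson},
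\[
\EE\,\ee^{\theta G(\pi,I)}\leq\beta^{j+1}(16\ee^5)^{j+b}\leq\ee^{Cu}.
\]
There are $2\Pi(e)\leq\ee^u$ pairs $(\pi,I)$, so $\PP(\max G\geq(C+2)u/\theta)\leq\ee^{-u}$. As $u/\theta=\max(u,\sqrt{Nu})$, this proves \eqref{eq:uppertail}.

We deduce the upper bound in \eqref{eq:main}. If $\ell(e)=0$, then $\Delta_e=0$ by Lemma~\ref{lem:lpp}. If $1\leq\ell(e)\leq N$, then $\kappa(e)\geq1$ and $\Pi(e)\leq(1+\kappa(e))^{r}$. So \eqref{eq:uppertail} holds for all $u\geq3\kappa(e)r$, and integrating it gives $\EE\Delta_e\leq C\kappa(e)\sqrt{Nr}$. Finally, $e$ can be pushed only by edges that intersect it, so
\begin{equation}\label{eq:trivial}
\EE\Delta_e\leq NP_1(e)\leq N\kappa(e).
\end{equation}
This covers the case $\ell(e)>N$.

\subsection{Proof of Theorem~\ref{th:main}: lower bounds}\label{sec:lower}

The idea is to trace a low value of $x_e$ backwards in time. A low edge cannot stay inside a small cluster of low edges, since such a cluster grows at a rate greater than $1$. So it starts a long directed path of low edges (Lemma~\ref{lem:escape}). Most edges have received more than their share of arrivals since \emph{some} earlier moment (Lemma~\ref{lem:walk}), and by \eqref{eq:mono} they were lower still at that moment. The freedom to choose the moment makes the exceptions rare enough for a Peierls argument, that is, a union bound over paths (Lemma~\ref{lem:block}). Repeating the step down to time $0$, where all $x_f$ vanish, bounds $x_e$ from below.

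The first lemma is deterministic. It builds on an observation used in \cite{FK} for the dual of the complete graph: the minimum of the edge counters is attained twice, so it cannot rise without a push.

\begin{lemma}\label{lem:escape}
Let $A$ be a set of edges of level at least $1$, and let $A^+$ consist of these edges and their successors. Let $g\in A$, $h\in\mathbb R$ and $\rho,K>0$, and let $t-s>(|A|+1)(K+2\rho)$. Suppose that
\begin{itemize}
\item $x_g(t)\leq h$;
\item for every $f\in A^+$, the oscillation of $w_f$ on $[s,t]$ is at most $\rho$;
\item for every $f\in A$, we have $x_f\geq h-K$ on $[s,t]$.
\end{itemize}
Then there is a directed path in $A^+$ from $g$ to an edge outside $A$, all of whose edges $f$ satisfy $x_f(s)\leq h+2\rho$.
\end{lemma}
\begin{proof}
Call $f\in A^+$ \emph{low} if $x_f(s)\leq h+2\rho$. By \eqref{eq:mono}, $x_g\leq h+\rho$ on $[s,t]$, so $g$ is low. Also by \eqref{eq:mono}, an edge $f\in A^+$ that is not low has $x_f>h+\rho$ on $[s,t]$.

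Suppose that the path does not exist. Let $S$ be the set of edges reachable from $g$ by directed paths of low edges of $A$. Every low successor of an edge of $S$ is then in $S$. For $u\in[s,t]$ put $\mu(u)=\min_{f\in S}c_f(u)$, so that $\mu(u)\leq c_g(u)\leq u+h+\rho$. If $f$ attains this minimum, Lemma~\ref{lem:basic}(a) gives a successor $f'$ with $c_{f'}(u)\leq\mu(u)$. Then $x_{f'}(u)\leq h+\rho$, so $f'$ is low and lies in $S$. The minimum is therefore always attained by at least two edges.

When $\mu$ increases at a time $u$, it increases by $1$, and so do the counters of all edges that attained it. Only one edge arrives at time $u$. Hence some $f\in S$ is pushed and has $x_f(u)=\mu(u)-u\leq h+\rho$. For a given $f$, let $u$ be the last time in $(s,t]$ at which this happens. The number of such times for $f$ is at most
\[
\Delta_f(u)-\Delta_f(s)=x_f(u)-x_f(s)-\big(w_f(u)-w_f(s)\big)\leq K+2\rho.
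\]
Thus $\mu(t)-\mu(s)\leq|A|(K+2\rho)$. But $\mu(t)-\mu(s)\geq(t+h-K)-(s+h+\rho)$, which contradicts the assumption on $t-s$.
\end{proof}

\begin{lemma}\label{lem:walk}
For every $p>0$ there are $\delta>0$, an integer $M\geq1$ and reals $z_0,\dots,z_M$, with $z_M=\max_iz_i\geq z_0+1$, such that the following holds for all large $\tau$. In the Poisson model, for every edge $f$ and every $i\in[1..M]$, the event
\[
w_f(i\tau)-w_f(j\tau)\leq(z_i-z_j+\delta)\sqrt\tau\qquad\text{for all }j\in[0..i-1]
\]
has probability at most $p$.
\end{lemma}
\begin{proof}
Let $(S_d)$ be a random walk with standard Gaussian steps. Almost surely it takes a positive value, so $\PP(S_d\leq0\text{ for all }d\in[1..J])<p$ for some $J$. By continuity there is $\delta>0$ with $\PP(S_d\leq2\delta d\text{ for all }d\in[1..J])<p$. Choose $z_0$ so large that $\PP(S_i\leq\delta i-z_0+\delta)<p$ for every $i\in[1..J]$. Put $z_i=\delta i$ for $i\geq1$, and choose $M$ with $\delta M\geq z_0+1$.

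By the central limit theorem, the vector $\big((w_f(i\tau)-w_f((i-d)\tau))/\sqrt\tau\big)_{d\leq i}$ converges in law to $(S_d)_{d\leq i}$ as $\tau\to\infty$. For $i>J$, use the conditions with $j=i-1,\dots,i-J$. For $i\leq J$, use the condition with $j=0$.
\end{proof}

The next lemma describes one block of time. It records the edges on which each weight depends, so that Lemma~\ref{lem:poisson} can be applied afterwards.

\begin{lemma}\label{lem:block}
There are positive integers $M,R$ and reals $\alpha,\tau_0\geq1$, depending only on $k$, with the following property. Let $\tau\geq\tau_0$, $\theta=\alpha/\sqrt\tau$, $t\geq0$ and $\ell(e)\geq R$. Then there is a finite family of triples $(f_\omega,F_\omega,W_\omega)$ in which $f_\omega$ is a fixed edge of level at least $\ell(e)-R$, $F_\omega$ is a fixed set of edges, and $W_\omega\geq0$ is a function of the arrivals of edges of $F_\omega$ during $(t,t+M\tau]$, such that for every stream
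\begin{equation}\label{eq:block}
\ee^{-\theta x_e(t+M\tau)}\leq\sum_\omega W_\omega\,\ee^{-\theta x_{f_\omega}(t)},
\end{equation}
and such that $\sum_\omega\beta^{|F_\omega|}\,\EP W_\omega\leq1/3$.
\end{lemma}
\begin{proof}
Take $\delta,M,z_i$ from Lemma~\ref{lem:walk} with $p=(2k\beta)^{-2}$. Choose $\alpha\geq1$, and then $R$, so that
\[
2^M\ee^{-\alpha}\leq\frac1{12},\qquad \binom{R+M-1}{R}2^{-R}\ee^{\alpha^2M}\leq\frac1{12}.
\]
The constant $\tau_0$ is chosen last. Put $t_i=t+i\tau$ and
\[
\rho=\tau^{2/5},\qquad L=\tau^{3/5},\qquad \sigma=\tau^{2/3}.
\]
Let $A$ be the set of edges reachable from $e$ by a directed path of length less than $R$. Its edges have level at least $1$, the edges of $A^+$ have level at least $\ell(e)-R$, and $|A^+|\leq Q:=k^{R+1}$. For large $\tau$ we have $3\rho\leq\delta\sqrt\tau$ and $(Q+1)(2L+2\rho)<\sigma\leq\tau$.

Call the block \emph{regular} if, for every $f\in A^+$, the oscillation of $w_f$ is at most $L$ on $[t_0,t_M]$ and at most $\rho$ on each $[t_i-\sigma,t_i]$, $i\in[1..M]$. Since $L\gg\sqrt\tau$ and $\rho\gg\sqrt\sigma$, Kolmogorov's inequality shows that the Poisson probability of an irregular block tends to $0$ as $\tau\to\infty$, at a rate depending only on $k$.

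For $i\in[1..M]$, call the pair $(f,i)$ \emph{bad} if $w_f(t_i)-w_f(t_j)\leq(z_i-z_j+\delta)\sqrt\tau$ for all $j<i$. A \emph{trail} of length $d\geq0$ is a directed path $e=f_0\to\dots\to f_d$ whose steps carry labels $M\geq i_0\geq\dots\geq i_{d-1}\geq1$. It is \emph{bad} if $(f_0,i_0),\dots,(f_{d-1},i_{d-1})$ are all bad. There are at most $k^d\binom{d+M-1}{d}$ trails of length $d$. The edges of a trail are distinct, so it is bad with Poisson probability at most $p^d$.

\medskip\noindent\emph{The family.} Let $Y=\exp\big(-\theta(w_e(t_M)-w_e(t_0))\big)$. We take four kinds of triples.
\begin{enumerate}
\item For each trail of length $d<R$: \ $\big(f_d,\ \{f_0,\dots,f_{d-1}\},\ \ee^{-\alpha}\one\{\text{the trail is bad}\}\big)$.
\item For each trail of length $R$: \ $\big(e,\ \{f_0,\dots,f_{R-1}\},\ Y\one\{\text{the trail is bad}\}\big)$.
\item The triple $\big(e,\ A^+,\ Y\one\{\text{the block is irregular}\}\big)$.
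\item For each $f\in A$: \ $\big(f,\ \emptyset,\ \ee^{-\theta L}\big)$.
\end{enumerate}
We check that each kind contributes at most $1/12$ to $\sum_\omega\beta^{|F_\omega|}\EP W_\omega$. The first contributes at most $\ee^{-\alpha}\sum_{d\geq0}\binom{d+M-1}{d}2^{-d}=2^M\ee^{-\alpha}$. Next,
\[
\EP Y^2=\exp\big(M\tau(\ee^{-2\theta}-1+2\theta)\big)\leq\ee^{2\alpha^2M}.
\]
By the Cauchy--Schwarz inequality, the second kind contributes at most $\binom{R+M-1}{R}(k\beta\sqrt p)^R\ee^{\alpha^2M}$, where $k\beta\sqrt p=1/2$. Likewise, the third contributes at most $\beta^Q\ee^{\alpha^2M}$ times the square root of the probability of an irregular block. The fourth contributes at most $Q\exp(-\alpha\tau^{1/10})$. The last two quantities are below $1/12$ when $\tau_0$ is large.

\medskip\noindent\emph{Proof of \eqref{eq:block}.} Let $h=x_e(t_M)$. By \eqref{eq:mono}, $\ee^{-\theta h}\leq Y\ee^{-\theta x_e(t_0)}$. So one term of the second or third kind suffices if there is a bad trail of length $R$, or if the block is irregular. One term of the fourth kind suffices if $x_f(t_0)\leq h-L$ for some $f\in A$. Assume that none of this happens. Then all bad trails have length less than $R$, since an initial segment of a bad trail is bad. Also, \eqref{eq:mono} gives $x_f\geq h-2L$ on $[t_0,t_M]$ for all $f\in A$.

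Put $h_i=h-(z_M-z_i)\sqrt\tau\leq h$. Say that $i\in[0..M]$ is \emph{reached} if some bad trail, with all labels greater than $i$, ends at an edge $g$ with $x_g(t_i)\leq h_i$. The trail of length $0$ shows that $M$ is reached. We claim that if $i\geq1$ is reached, then so is some $j<i$.

Take the corresponding trail and its end $g$, which lies in $A$. Apply Lemma~\ref{lem:escape} on $[t_i-\sigma,t_i]$, with height $h_i$ and $K=2L$. It gives a directed path from $g$ to an edge outside $A$, along which $x_f(t_i-\sigma)\leq h_i+2\rho$. Follow this path up to the first edge $f$ for which $(f,i)$ is not bad, or up to its last edge $f$ if there is none. Give these steps the label $i$, append them to the trail, and erase loops. The labels remain non-increasing, and each remaining step leaves from an edge that forms a bad pair with the label of that step. So we obtain a bad trail ending at $f$, with all labels at least $i$.

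This trail has length less than $R$, so $f\in A$. Hence $f$ is not the last edge of the path, and $(f,i)$ is not bad. Thus $w_f(t_i)-w_f(t_j)>(z_i-z_j+\delta)\sqrt\tau$ for some $j<i$. By \eqref{eq:mono} and regularity,
\begin{align*}
x_f(t_j)&\leq x_f(t_i-\sigma)-\big(w_f(t_i-\sigma)-w_f(t_j)\big)\\
&\leq h_i+3\rho-(z_i-z_j+\delta)\sqrt\tau\ \leq\ h_j .
\end{align*}
So $j$ is reached, as claimed.

It follows that $0$ is reached. Some bad trail therefore ends at an edge $f$ with $x_f(t_0)\leq h_0\leq h-\sqrt\tau$. Then $\ee^{-\theta h}\leq\ee^{-\alpha}\ee^{-\theta x_f(t_0)}$, which is a term of the first kind.
\end{proof}

We now prove \eqref{eq:lowertail}, which implies the lower bound in \eqref{eq:main} after decreasing $a$. The case $r=0$ is trivial.

Suppose first that $r\geq r_0$, for a large constant $r_0=r_0(k)$. Let
\[
b=\Big\lfloor\min\Big(\frac{\ell(e)}R,\frac N{2M\tau_0}\Big)\Big\rfloor=\Theta(r),\qquad \tau=\frac N{2Mb}\geq\tau_0 .
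\]
Cut $(0,N/2]$ into $b$ blocks of length $M\tau$, and apply \eqref{eq:block} repeatedly, from the last block to the first. The level drops by at most $R$ each time, so all applications are allowed. Since $x_f(0)=0$, this bounds $\ee^{-\theta x_e(N/2)}$ by a sum of products $W_{\omega_1}\cdots W_{\omega_b}$, with one factor per block. In the Poisson model the factors are independent. By Lemma~\ref{lem:poisson}, a product therefore has expectation at most $\prod_i\beta^{|F_{\omega_i}|}\EP W_{\omega_i}$ in either input model. Summing over one index at a time, starting from the earliest block, we get
\[
\EE\,\ee^{-\theta x_e(N/2)}\leq3^{-b}\leq\ee^{-b}.
\]
Let $y=b/\theta=\alpha^{-1}\sqrt{bN/(2M)}$, so that $y=\Theta(\sqrt{Nr})$ and $y\leq N$. Markov's inequality gives $\PP(x_e(N/2)\leq y/2)\leq\ee^{-b/2}$. In both models $o_e(N/2)$ is binomial with mean $N/2$, so $\PP(w_e(N/2)\geq y/4)\leq\ee^{-ab}$ by Chernoff's bound. Outside these two events, $\Delta_e\geq\Delta_e(N/2)\geq y/4$. This proves \eqref{eq:lowertail} for $r\geq r_0$.

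For $1\leq r<r_0$, it is enough to show that $\PP(\Delta_e\geq a\sqrt N)\geq a$, because $1-2\ee^{-ar}\leq0$ once $a$ is small. By Lemma~\ref{lem:basic}(a),
\[
\Delta_e\geq\min_{f:\,e\to f}o_f(N/2)-o_e(N/2).
\]
This involves at most $k+1$ counts. They are independent binomials in one model and coordinates of a multinomial vector in the other. After division by $\sqrt N$, their covariance matrix has all eigenvalues in $[1/4,1/2]$, whatever $m$ is. By the central limit theorem, there is $N_0(k)$ such that for $N\geq N_0$ the right-hand side exceeds $\sqrt N$ with probability at least $a$. For $N<N_0$, consider the event that during $(0,N/2]$ each successor arrives once and $e$ does not arrive. Its probability is bounded below uniformly in $m$, and it implies $\Delta_e\geq1$. This completes the proof of Theorem~\ref{th:main}.

\subsection{Paths in random hypergraphs}\label{sec:random}

We use the usual allocation model. Throw $km$ labelled balls independently and uniformly into $n$ vertices. Independently, partition the balls uniformly into $m$ groups of size $k$, which are the edges. The result is a simple $k$-uniform hypergraph with probability bounded away from $0$, and conditioned on this event it is $H^k_{n,m}$ (see \cite[Section~3]{Gao}). Statements that hold w.h.p.\ therefore transfer to $H^k_{n,m}$. So do bounds in probability, which we denote by $O_p$.

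\begin{lemma}\label{lem:paths}
Let $D=k^2\Lambda$. W.h.p., $\sum_eP_j(e)\leq m(2D)^j$ for all $j\geq0$, and $\sum_e\kappa(e)^2\leq Cm$.
\end{lemma}
\begin{proof}
Let $T_j=\sum_eP_j(e)$, so that $T_0=m$. Given the partition, the edges are independent, and an edge meets a given set of at most $k$ vertices with probability at most $k^2/n$. Hence $\EE T_j\leq mD^j$, and the bound fails for some $j>j_0$ with probability at most $2^{-j_0}$.

Now fix $j\geq1$. Potential paths with no common edge occur independently. There are $O_j(m^s)$ pairs of potential paths that share an edge and use $s$ edges in all. Each occurs with probability at most $(k^2/n)^{s-1}$, as is seen from a spanning tree of the required intersections. So $\mathrm{Var}\,T_j=O_j(m)$, and Chebyshev's inequality handles $j\leq j_0$. As $j_0$ is arbitrary, the first claim follows.

For the second claim, use $\sum_eP_1(e)^2=T_1+T_2$ and
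\[
\kappa(e)^2\leq P_1(e)^2+(4D)^2\Big(1+\sum_{j\geq2}\frac{P_j(e)}{(4D)^j}\Big),
\]
which holds because $z^{2/j}\leq1+z$ for $z\geq0$ and $j\geq2$.
\end{proof}

By \eqref{eq:main} and the Cauchy--Schwarz inequality, w.h.p.\ we have, for all $N$ and all $E'\subseteq E$,
\begin{equation}\label{eq:cs}
\frac1{Nm}\sum_{e\in E'}\EE\Delta_e\leq C\Big(\frac1{Nm}\sum_{e\in E'}\min(\ell(e),N)\Big)^{1/2}.
\end{equation}

\subsection{Peeling levels for $k\geq3$}\label{sec:levels}

The exponents in this section are known. Jiang, Mitzenmacher and Thaler \cite{JMT} found a term $\Theta(\varepsilon^{-1/2})$ in the number of peeling rounds for fixed $\varepsilon$. For $\varepsilon\geq n^{-1/2+\Omega(1)}$, Gao and Molloy \cite{GM} proved that this number is $\Omega(\varepsilon^{-1/2})$, and Gao \cite{Gao} that it is $O(\varepsilon^{-1/2}\log(1/\varepsilon)+\log\log n)$. Dembo and Montanari \cite{DM} showed that the critical window has width $n^{-1/2}$. We need the level of a typical edge, with no logarithmic loss and all the way to the window, so we include a proof. It adapts the method of Janson and Luczak \cite{JL}, with random labels as in Kim's cut-off line algorithm \cite{Kim}.

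Define
\[
\Phi_\lambda(u)=ky^{k-1}\big(y-1+\ee^{-k\lambda y^{k-1}}\big),\qquad y=u^{1/k}.
\]
For $k\geq3$, the function $z\mapsto\psi(\ee^z)=\sum_{j\geq1}\ee^{(j-k+1)z}/(kj)$ has positive second derivative on $(-\infty,0)$ and tends to $\infty$ at both ends. So the minimum in \eqref{eq:threshold} is attained at a unique point $y_*$ and is non-degenerate. Put $u_*=y_*^k$. Since $1-y=\exp(-k\psi(y)y^{k-1})$, for fixed $\gamma>0$ we have, uniformly in $u\in[\gamma,1]$,
\begin{equation}\label{eq:phi}
\Phi_{\lambda_k}(u)=\Theta\big((u-u_*)^2\big),\qquad \Phi_\lambda(u)-\Phi_{\lambda_k}(u)=\varepsilon\cdot\Theta(1).
\end{equation}

We carry out each round of peeling one edge at a time. In round $i$, go through the leaves of $H_i$ in increasing order, and delete the edge at each of them if it is still present. Let $L_s$ be the number of leaves after $s$ deletions, for $s$ up to the total number of deletions.

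\begin{lemma}\label{lem:leaves}
For fixed $\gamma>0$, the maximum of $|L_s/m-\Phi_\lambda(1-s/m)|$, over those $s\leq(1-\gamma)m$ for which $L_s$ is defined, is $O_p(n^{-1/2})$, uniformly in $m$.
\end{lemma}
\begin{proof}
Throw the balls and give them independent uniform labels in $[0,1]$. We generate the partition while peeling. When the ball at a leaf is deleted, its $k-1$ partners are the other remaining balls with the largest labels. Let $p$ be the last label exposed in this way (initially $p=1$). Given the history, the remaining labels are independent and uniform in $[0,p]$. So the partners are uniform, and the partition has the correct law if it is completed uniformly when peeling stops. Moreover, after $s$ deletions,
\[
-\log p=\sum_{i=0}^{s-1}\sum_{j=1}^{k-1}\frac{X_{ij}}{k(m-i)-j},
\]
where the $X_{ij}$ are independent exponential variables of mean $1$ (continue the sequence independently if peeling stops). Put $y=(1-s/m)^{1/k}$. For $s\leq(1-\gamma)m$, the sum has mean $-(k-1)\log y+O(1/n)$ and variance $O(1/n)$. Kolmogorov's inequality gives $p=y^{k-1}+O_p(n^{-1/2})$, uniformly in $s$.

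All remaining balls have label less than $p$. If a vertex received two or more balls with label less than $p$, none of them has been deleted: they were not partners, and the first one deleted would not have been at a leaf. Let $B(p)$ be the number of labels less than $p$. Let $U_j$ be the number of vertices that receive exactly one of the $j$ balls with least labels. We have shown that
\[
L_s=k(m-s)-\big(B(p)-U_{B(p)}\big).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $B(p)=kmp+O_p(\sqrt n)$ uniformly in $p$. Let $Z_j$ count the vertices that receive none of these $j$ balls. Both
\[
(1-1/n)^{-j}Z_j\qquad\text{and}\qquad(1-1/n)^{-j}\big(U_j-jZ_j/(n-1)\big)
\]
are martingales with bounded increments for $j\leq km$. So, uniformly in $j$, we have $Z_j=n\ee^{-j/n}+O_p(\sqrt n)$ and $U_j=j\ee^{-j/n}+O_p(\sqrt n)$. Substituting,
\[
L_s=kmy^k-kmy^{k-1}\big(1-\ee^{-k\lambda y^{k-1}}\big)+O_p(\sqrt n)=m\Phi_\lambda(1-s/m)+O_p(\sqrt n).\qedhere
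\]
\end{proof}

\begin{lemma}\label{lem:sub}
If $\varepsilon\sqrt n\to+\infty$, then w.h.p.\ the average level of an edge is $O(\varepsilon^{-1/2})$, the maximum level is $O(\varepsilon^{-1/2}+\log n)$, and at least $am$ edges have level at least $a\varepsilon^{-1/2}$.
\end{lemma}
\begin{proof}
We first treat the end of the peeling. Throw the balls of $s$ given edges one by one, and call a ball a repeat if it hits a vertex already hit by one of them. With fewer than $5s/4$ repeats, these edges form a hypergraph with at least $ks-5s/2\geq s/2$ leaves. For $s\leq n/k$, the probability that some $s$ edges have $5s/4$ repeats or more is at most
\[
\binom ms2^{ks}(ks/n)^{5s/4}\leq\big(C(s/n)^{1/4}\big)^s .
\]
For a small constant $\gamma<u_*/2$, the sum over $1\leq s\leq\gamma m$ is $o(1)$. A round that starts with $L$ leaves deletes between $L/k$ and $L$ edges. Let $u_i$ be the fraction of edges that belong to $H_i$. Then w.h.p.\ $u_{i+1}\leq(1-\frac1{2k})u_i$ whenever $u_i\leq\gamma$.

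By Lemma~\ref{lem:leaves} and \eqref{eq:phi}, w.h.p.\ we have $L_s/m=\Theta(\varepsilon+(u-u_*)^2)$ whenever $u=1-s/m\geq\gamma$. In particular,
\begin{equation}\label{eq:round}
u_i-u_{i+1}=\Theta\big(\varepsilon+(u_i-u_*)^2\big)\qquad\text{whenever }u_i\geq\gamma.
\end{equation}
Among the rounds with $u_i\geq\gamma$, there are thus $O(\varepsilon^{-1/2})$ with $|u_i-u_*|\leq\sqrt\varepsilon$. For each $j\geq0$ with $2^j\sqrt\varepsilon\leq1$, there are $O(2^{-j}\varepsilon^{-1/2})$ with $2^j\sqrt\varepsilon<|u_i-u_*|\leq2^{j+1}\sqrt\varepsilon$. So $u_i$ falls below $\gamma$ after $O(\varepsilon^{-1/2})$ rounds, and then decays geometrically. The average level is $\sum_{i\geq1}u_i$, and both upper bounds follow.

For the lower bound, first let $\varepsilon$ be less than a small constant $\varepsilon_0$. After $s_*=\lceil(1-u_*)m\rceil$ deletions there are $O(\varepsilon m)$ leaves. Every further deletion of the round in progress uses one of these leaves, so this round ends with $u_*-O(\varepsilon)\leq u_i\leq u_*$. By \eqref{eq:round}, it takes $\Omega(\varepsilon^{-1/2})$ more rounds to get below $u_*-\sqrt\varepsilon\geq u_*/2$. This proves the claim for $\varepsilon<\varepsilon_0$. For $\varepsilon\geq\varepsilon_0$, it suffices that a positive fraction of the edges contain no leaf. By the usual first and second moment computation, this fraction is $(1-\ee^{-k\lambda})^k+o(1)$ w.h.p.
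\end{proof}

\begin{lemma}\label{lem:core}
Let $\mathcal C$ be the event that the core of $H^k_{n,m}$ has at least $u_*m$ edges. If $\varepsilon\sqrt n\to-\infty$, then $\mathcal C$ holds w.h.p. If $\varepsilon\sqrt n$ is bounded above, then $\liminf\PP(\mathcal C)>0$.
\end{lemma}
\begin{proof}
Let $\varepsilon<0$ and $s_*=\lceil(1-u_*)m\rceil$. If $\mathcal C$ fails, then $L_{s_*}$ is defined, and Lemma~\ref{lem:leaves} and \eqref{eq:phi} give $0\leq L_{s_*}/m\leq-a|\varepsilon|+O_p(n^{-1/2})$. This proves the first claim. It also gives a constant $K_0$ such that $\PP(\mathcal C)\geq1/2$ when $\varepsilon\sqrt n\leq-K_0$ and $n$ is large.

It remains to treat $|\varepsilon|\sqrt n\leq K$. In the rest of this proof, constants may depend on $K$. Take $n'=n-\Theta(\sqrt n)$ such that $(\lambda_k-m/n')\sqrt{n'}\leq-K_0$. Let $\mathcal G$ be the event that the hypergraph is simple, that its core has at least $u_*m$ edges, and that the number $j$ of non-empty vertices satisfies $|j-n'(1-\ee^{-km/n'})|\leq K_1\sqrt n$. For large $K_1$, this event has probability bounded away from $0$ in the allocation model with $n'$ vertices.

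The event $\mathcal G$ depends only on two partitions of the balls: the one into edges and the one by vertex. With $\nu$ vertices, a given partition by vertex with $j$ classes has probability $\pi(\nu)=\nu(\nu-1)\cdots(\nu-j+1)/\nu^{km}$. For $j$ as above and real $\nu\in[n',n]$,
\[
(\log\pi)'(\nu)=\sum_{i=0}^{j-1}\frac1{\nu-i}-\frac{km}\nu=-\log\Big(1-\frac j\nu\Big)-\frac{km}\nu+O(1/n)=O(n^{-1/2}).
\]
So $\pi(n)/\pi(n')$ is bounded below, and $\mathcal G$ has probability bounded away from $0$ with $n$ vertices as well. Conditioning on simplicity can only increase this probability.
\end{proof}

\subsection{Proof of Theorem~\ref{th:k3}}

In (i), the upper bound on $\err$ follows from \eqref{eq:cs} and the bound on the average level in Lemma~\ref{lem:sub}. The lower bound follows from \eqref{eq:main}, applied to the $am$ edges of level at least $a\varepsilon^{-1/2}$. By Lemmas~\ref{lem:paths} and~\ref{lem:sub}, w.h.p.\ every edge has $1+\ell(e)+\log\Pi(e)=O(\varepsilon^{-1/2}+\log n)$. So \eqref{eq:uppertail} applies to all edges with a common value $u=C(\varepsilon^{-1/2}+\log n)\geq2\log m$. A union bound gives the estimate of $\max_e\Delta_e$.

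In (ii), the upper bound is \eqref{eq:cs}. By Lemma~\ref{lem:core} and \eqref{eq:main}, w.h.p.\ $\err(H)\geq au_*$.

For (iii), suppose first that $\varepsilon\min(\sqrt n,N^2)\to+\infty$. By (i) and Markov's inequality, $\Delta_e/N\to0$ in probability. Also $N\to\infty$, so $o_e/N\to1$ in probability. Hence $R_e\to0$ in probability.

If the condition fails, there is a subsequence along which either $\varepsilon\sqrt n$ is bounded above, or $\varepsilon\sqrt n\to+\infty$ and $\varepsilon N^2$ is bounded. Use Lemma~\ref{lem:core} in the first case and Lemma~\ref{lem:sub} in the second. In both, a random edge has level $\Omega(N)$ with probability bounded away from $0$. By \eqref{eq:lowertail}, there is $\zeta\in(0,1)$ such that $\PP(\Delta_e\geq\zeta N)\geq2\zeta$ for all large $n$ in the subsequence. Since $\EE o_e=N$, we have $\PP(o_e>N/\zeta)\leq\zeta$. Therefore $\PP(R_e\geq\zeta^2)\geq\zeta$, and $R_e$ does not tend to $0$.

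\subsection{Proof of Theorem~\ref{th:k2}}

Let $\mu=2\lambda\leq1+2\eta$. We use two classical facts. First, for every fixed radius, the empirical distribution of the neighbourhoods of edges converges in probability to that of an edge whose ends carry independent Galton--Watson trees with $\mathrm{Po}(\mu)$ offspring (see \cite[Chapter~2]{vdH}). Second, for $\mu>1$ the core has $(q^2+o(1))m$ edges w.h.p., where $q>0$ solves $q=1-\ee^{-\mu q}$ (see \cite[Theorem~1.1]{JL}).

In the limit, the root edge has level at least $i$ exactly when both trees have height at least $i$. So w.h.p.\ a fraction $q_i^2+o(1)$ of the edges have level at least $i$, where $q_0=1$ and $q_{i+1}=1-\ee^{-\mu q_i}$. From $1-\ee^{-z}\leq z/(1+z/2)$ we get $1/q_{i+1}\geq1/(\mu q_i)+1/2$. Hence $1/q_i\geq\frac12\sum_{j<i}(1+2\eta)^{-j}$, and
\[
q_i\leq C(\eta+1/i).
\]
For $\mu>1$, the inequality $1-\ee^{-z}\geq z-z^2/2$ gives $q\geq2(\mu-1)/\mu^2\geq a\eta$.

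For the lower bound, apply \eqref{eq:main} to the edges of level at least $1$ to get $\err\geq aN^{-1/2}$, and to the core to get $\err\geq a\eta^2$.

For the upper bound, fix an integer $d\geq1$. By \eqref{eq:cs}, the edges of level at most $d$ contribute w.h.p.\ at most
\[
CN^{-1/2}\Big(\sum_{i=1}^dq_i^2+o(1)\Big)^{1/2}\leq CN^{-1/2}(1+d\eta^2)^{1/2}.
\]
By \eqref{eq:trivial}, the other edges contribute at most $\frac1m\sum_eP_1(e)\one\{\ell(e)>d\}$. This converges in probability to the corresponding expectation in the limit tree, since Lemma~\ref{lem:paths} provides uniform integrability. In one Galton--Watson tree, let $\xi$ count the children of the root whose subtrees have height at least $d$, and let $\xi'$ count the other children. These are independent Poisson variables, so $\EE[(\xi+\xi')\one\{\xi\geq1\}]\leq\mu q_d+\mu q_{d+1}$. The expectation in the limit tree is therefore at most
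\[
2q_{d+1}\cdot\mu(q_d+q_{d+1})\leq C(\eta^2+d^{-2}).
\]
If $\eta>0$, take $d=\lceil1/\eta\rceil$. If $\eta=0$, let $d$ tend to infinity slowly enough with $n$. This completes the proof.

\section{Concluding remarks}

For equally frequent keys and bounded degrees, the error of conservative update is determined up to constant factors by one combinatorial parameter, the peeling level. Peelability says whether the relative error of a key tends to $0$. The level says how long this takes, namely about $\ell$ occurrences per key before the error starts to fall. Theorem~\ref{th:main} assumes nothing about how the hypergraph is generated. So any hashing scheme with $k$ functions that raises the threshold at the cost of deeper peeling needs correspondingly longer streams.

Several questions remain open. The constants obtained here are far from optimal, and we do not determine the height of the jump at $\lambda_k$ or a limit law for $\sqrt N R_e$. Inside the window $|\varepsilon|=O(n^{-1/2})$ we show that the error does not vanish, but we do not describe its distribution. It would also be interesting to know whether the limit $1/k$, attained by the example in \cite{FK}, is the least possible relative error of a core edge.

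\end{document}
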